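# Kernels and Linear Programming in Oriented Graphs with a Forbidden Claw

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Abeledo and Blum solved the stable roommates problem by linear programming. We extend their method to kernels of oriented graphs that have no directed triangle and no induced claw with two arcs entering its center and one leaving it. Forbidding the other three orientations of the claw instead leaves the kernel problem NP-complete. We also prove that an oriented graph without this claw is kernel-perfect if and only if it has no induced directed odd cycle and no induced copy of one circulant on seven vertices.

## 1. INTRODUCTION

A *kernel* of a digraph is a set of pairwise nonadjacent vertices that receives an arc from every other vertex. A digraph is *kernel-perfect* if each of its induced subdigraphs has a kernel. Deciding whether a kernel exists is NP-complete [8]. An orientation of a perfect graph without directed triangles always has one [6], but Csáji [10] recently showed that finding it is PPAD-hard.

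Stable matchings are the kernels of a line graph oriented by the preferences of the agents, and they are much better behaved. Gale and Shapley [11] gave a polynomial algorithm for bipartite problems, and Irving [13] gave one for roommates problems. Tan [20] identified the obstructions to existence. Vande Vate [22] and Rothblum [19] described the stable matchings of a bipartite problem by linear inequalities, and the duality theory of this system was developed in [18] and [2]. Abeledo and Blum [1] then proved that, if a stable matching exists, one can be found in the extended support of any fractional solution. Linear programming therefore decides existence even though the polytope is not integral.

We ask how much of this theory remains when there are no agents or preference lists, only a digraph. Let $Y$ be the claw with arcs $a\to v$, $b\to v$ and $v\to c$. Call an oriented graph *admissible* if it has no directed triangle and no induced $Y$. Admissible digraphs need not be claw-free, and they may contain arbitrarily large induced stars. Let $P(D)$ be the set of nonnegative vertex weightings of $D$ in which every closed in-neighborhood has weight at most 1 and every closed out-neighborhood has weight at least 1. For a stable matching problem this is the polytope used in [1]. We prove the following.

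1. An oriented graph without directed triangles is admissible if and only if $P(D')\neq\varnothing$ for each of its induced subdigraphs $D'$ (Corollary 3.4).
2. An admissible digraph $D=(V,A)$ has a kernel if and only if the affine hull of $P(D)$ contains an integer point (Theorem 3.12). A kernel can be found, or shown not to exist, by solving $|V|$ linear programs (Theorem 4.1). The problem is NP-complete if either $Y$ or the directed triangle is allowed (Theorem 4.2).
3. An oriented graph with no induced $Y$ is kernel-perfect if and only if it has no induced directed odd cycle and no induced copy of the circulant $C(7,2)$ (Theorem 5.1).
4. We characterize the admissible digraphs for which $P(D')$ is the convex hull of the kernels in every induced subdigraph $D'$ (Theorem 5.3).

The main tool is a structure theorem. In an admissible digraph, each component of the support of a point of $P(D)$ is a single vertex, a circulant, or the digraph of a stable matching problem (Theorem 3.8). The agents of that problem are recovered as the cliques of weight 1.

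The closest earlier results are as follows. Pass-Lanneau, Igarashi, and Meunier [17] compute kernels in orientations of claw-free perfect graphs without directed triangles, using the decomposition of those graphs. Theorem 5.1 was known for line graphs [5], for oriented graphs whose in-neighborhoods are cliques [12], and for odd antiholes with at least nine vertices [15]. It appears to be new already for claw-free graphs. The condition in Theorem 5.3 comes from Xiao [23], who treats line multigraphs and there also allows opposite arcs and proves total dual integrality. Finally, $Y$ is the configuration that copies a truth value in hardness reductions. The idea that stable matching is tractable because it cannot copy is due to Mayr and Subramanian [16].

For background on digraphs and kernels, see [4].

## 2. PRELIMINARIES

### 2.1. *Admissible Digraphs*

All digraphs $D=(V,A)$ are finite *oriented graphs*: they have no loops, and at most one arc joins any two vertices. We write $N^+(v)$, $N^-(v)$, and $N(v)$ for the out-neighbors, in-neighbors, and neighbors of $v$, with square brackets when $v$ is included. Adjacency, cliques, and components refer to the underlying graph. For $x\in R^V$, the *weight* of $S\subseteq V$ is $x(S)=\sum_{v\in S}x_v$.

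A digraph is admissible precisely when it obeys two rules.

**(T)** If $u\to v\to w$ and $u$ is adjacent to $w$, then $u\to w$.

**(Y)** If $v\to c$, then the in-neighbors of $v$ not adjacent to $c$ form a clique.

By (T), every clique is linearly ordered, with $u$ *before* $v$ when $u\to v$. Thus a nonempty clique has a *first* and a *last* vertex.

LEMMA 2.1. *Let $D$ be admissible and nonempty.*

(a) *If $t\in N^-(v)$ has no in-neighbor in $N^-(v)$, then $N^-[t]$ is a clique.*

(b) *There is a vertex $t$ for which $N^-[t]$ is a clique.*

*Proof.* In (a), rule (T) shows that no in-neighbor of $t$ is adjacent to $v$, so (Y) applies.

For (b), take a smallest counterexample and a vertex $z$. By minimality, $N^-(v)\setminus\{z\}$ is a clique for some $v\neq z$. A shortest directed cycle in $N^-(v)$ would be induced and have length at least four, so it would contain two nonadjacent vertices other than $z$. Hence the nonempty set $N^-(v)$ induces an acyclic digraph, and (a) gives a contradiction. ■

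For $k\geqslant1$ and $n\geqslant 3k+1$, the *circulant* $C(n,k)$ has vertex set $Z_n$ and arcs $i\to i+j$ for $1\leqslant j\leqslant k$. The bound on $n$ is equivalent to the absence of directed cycles of length at most three. Vertices whose difference lies between $k+1$ and $2k$ are nonadjacent. The circulant $C(7,2)$ has no kernel, since an independent set has at most two vertices and each vertex has two in-neighbors.

LEMMA 2.2. *If $k\geqslant2$ and $(n,k)\neq(7,2)$, then $C(n,k)$ has an induced directed odd cycle.*

*Proof.* Suppose $m\geqslant5$ and $m(k+1)/2\leqslant n\leqslant mk$. In the cyclic sequence $\lfloor jn/m\rfloor$, $0\leqslant j<m$, one step has length between 1 and $k$, and two consecutive steps have total length at least $k+1$. These vertices therefore induce a directed $m$-cycle. Since $(m+2)(k+1)/2\leqslant mk+1$, the ranges for $m=5,7,9,\dots$ cover all integers $n\geqslant5(k+1)/2$. This omits only $(7,2)$. ■

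### 2.2. *Stable Matchings as Kernels*

A stable matching problem consists of a simple graph $G$ and, at each vertex, a strict preference order on the incident edges. Its *digraph* has the edges of $G$ as vertices, with $e\to e'$ when a common endpoint prefers $e'$ to $e$. The kernels are the stable matchings. This digraph is claw-free, so it is admissible unless $G$ has a triangle with cyclic preferences. Such triangles can be removed, without changing solvability, by the edge replacement of Cechlárová and Fleiner [7].

We will use the following theorem in Section 5.

THEOREM 2.3 [20, 5]. *If a stable matching problem has no stable matching, then its digraph has an induced directed odd cycle.*

## 3. FRACTIONAL KERNELS

### 3.1. *The Linear System*

Let $P(D)$ be the set of solutions of

$$x\geqslant0,\qquad x(N^-[v])\leqslant1\leqslant x(N^+[v])\quad\text{for each } v\in V. \tag{1}$$

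We call these solutions *fractional kernels*. Under (T), each clique lies in the closed in-neighborhood of its last vertex and so has weight at most 1. Our use of the term is then more restrictive than that of Aharoni and Holzman [3], who impose only these clique inequalities and the lower bounds.

For a stable matching problem, the lower bounds in (1) are the stability constraints. The edges at a vertex lie in the closed in-neighborhood of its favorite edge, so (1) implies the degree constraints. Conversely, the degree constraints give $x(N^-[e])+x(N^+[e])\leqslant2$. Hence $P(D)$ is the fractional stable matching polytope of [1, 2].

LEMMA 3.1. *If $D$ has no induced $Y$, the integer points of $P(D)$ are the incidence vectors of its kernels.*

*Proof.* For an integer point, the upper bounds show that it is the incidence vector of an independent set, and the lower bounds show that this set is a kernel. Conversely, a vertex outside a kernel has an out-neighbor in it. It cannot also have two in-neighbors in it, as these four vertices would induce $Y$. ■

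The next lemma is the self-duality argument of [18, 2]. It holds in every digraph.

LEMMA 3.2. *If $x,y\in P(D)$ and $y_v>0$, then $x(N^-[v])=x(N^+[v])=1$.*

*Proof.* We have

$$y(V)\leqslant\sum_v y_v\,x(N^+[v])=\sum_u x_u\,y(N^-[u])\leqslant x(V).$$

The same holds with $x$ and $y$ exchanged, so both chains consist of equalities. ■

THEOREM 3.3. *If $D$ is admissible, then $P(D)$ is nonempty and is the set of vectors $x\geqslant0$ such that, for each $v\in V$,*

$$x(N^+[v])\geqslant1,\quad\text{with equality if } x_v>0. \tag{2}$$

*Proof.* In any digraph, the nonnegative solutions of (2) are the fixed points of the map

$$x\mapsto\bigl(\max\{0,\,1-x(N^+(v))\}\bigr)_{v\in V}$$

on $[0,1]^V$. One exists by Brouwer's theorem. By Lemma 3.2, every point of $P(D)$ satisfies (2). It remains to show that a nonnegative solution $x$ of (2) has $x(N^-[v])\leqslant1$ for each $v$.

Let $I=\{u\in N^-(v):x_u>0\}$. Since $x_v\leqslant1$, we may assume $I\neq\varnothing$. Apply the first paragraph to $D[I]$ with its arcs reversed. This gives $y\geqslant0$, zero outside $I$, such that $y(N^-[u])\geqslant1$ for $u\in I$, with equality if $y_u>0$. Put $s=y(I)\geqslant1$.

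Every clique has $y$-weight at most 1, as we see from its last vertex of positive $y$-weight. For $c\in N^+(v)$, rules (Y) and (T) show that all vertices of $I$ outside some clique are in-neighbors of $c$. Hence $y(N^-[c])\geqslant s-1$. Also $y(N^-[v])=s$. Therefore

$$
\begin{aligned}
s=\sum_{u\in I}y_u\,x(N^+[u])&=\sum_{w\in V}x_w\,y(N^-[w])\\
&\geqslant x(I)+sx_v+(s-1)\,x(N^+(v))\\
&=x(N^-[v])+(s-1)\,x(N^+[v])\\
&\geqslant x(N^-[v])+s-1.
\end{aligned}
$$

Thus $x(N^-[v])\leqslant1$. ■

COROLLARY 3.4. *Let $D$ have no directed triangle. Then $P(D')\neq\varnothing$ for every induced subdigraph $D'$ if and only if $D$ has no induced $Y$.*

*Proof.* By Theorem 3.3 it suffices to check that $P(Y)=\varnothing$. In $Y$, the constraints at $c$ force $x_c=1$ and $x_v=0$. Then $x_a,x_b\geqslant1$, which violates the upper bound at $v$. ■

### 3.2. *Supports of Fractional Kernels*

For the rest of Section 3, $D$ is admissible. Call $(U,x)$ a *regular pair* if $x$ is positive on $U\subseteq V$, zero elsewhere, and

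$$x(N^-[v])=x(N^+[v])=1\quad\text{for each } v\in U. \tag{3}$$

By Lemma 3.2, a fractional kernel of $D$, or of an induced subdigraph, forms a regular pair with its support. Throughout this subsection we fix a regular pair and take all neighborhoods in $D[U]$.

A clique of $D[U]$ is *tight* if it has weight 1. By (3), a tight clique with first vertex $r$ and last vertex $u$ equals both $N^+[r]$ and $N^-[u]$. Let

$$X=\{v\in U: N^-[v]\text{ is a clique}\}.$$

The permutation in the next lemma generalizes the correspondence between best and worst partners in [1, Lemma 3.8].

LEMMA 3.5. *A vertex $r\in U$ lies in $X$ if and only if $N^+[r]$ is a clique. There is a permutation $f$ of $X$ such that the tight cliques are the sets $N^+[r]=N^-[f(r)]$, $r\in X$. Each component of $D[X]$ is an isolated vertex of $D[U]$ or a circulant $C(n,k)$ on which $f(i)=i+k$.*

*Proof.* Suppose $N^+[r]$ is a clique, with last vertex $u$. If $u=r$, then $x_r=1$ and $r$ is isolated. Otherwise no in-neighbor of $r$ is adjacent to $u$, since by (T) it would lie in $N^-[u]=N^+[r]$. So $r\in X$ by (Y). The set of such vertices $r$ and the set $X$ are both in bijection with the tight cliques, and hence they coincide. Let $f(r)$ be the last vertex of $N^+[r]$.

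Now disregard isolated vertices, and for $r\in X$ let $\sigma(r)$ be the first vertex of $N^+(r)\cap X$. Suppose $a,b\in X$ lie in a tight clique $N^+[r]$ and $a\to c\to b$. Then $r$ and $c$ lie in the clique $N^-[b]$, so $c\in N^+[r]$ by (T). Thus, if $a,b$ are consecutive in $N^+[r]\cap X$, then $b=\sigma(a)$ and $a$ is the last vertex of $N^-(b)\cap X$.

It follows that $\sigma$ is a permutation and that $N^+[r]\cap X$ consists, in order, of $r,\sigma(r),\dots,\sigma^{k(r)}(r)=f(r)$ for some $k(r)\geqslant1$. All of these except $r$ lie in $N^+[\sigma(r)]$, whose last vertex is not $f(r)$. Hence $k(\sigma(r))\geqslant k(r)$, and $k$ is constant on each cycle of $\sigma$. These cycles are the required circulants. ■

Call $v\in U$ *double* if it has two nonadjacent in-neighbors in $X$. A double vertex is not in $X$.

LEMMA 3.6. *Let $v$ have nonadjacent in-neighbors $r_1,r_2\in X$, and let $Q_i=N^+[r_i]$. Then $Q_1\cap Q_2=\{v\}$ and $Q_1\cup Q_2=N[v]$. No other tight clique contains $v$, and $Q_i\cap X=\{r_i,f(r_i)\}$.*

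*Proof.* Suppose $v'\to v''$ both lie in $Q_1\cap Q_2$. By (Y) and (T), every out-neighbor of $v''$ lies in $Q_1\cup Q_2$, and so is an out-neighbor of $v'$. Then $N^+[v'']$ is a proper subset of $N^+[v']$, contrary to (3). Hence $Q_1\cap Q_2=\{v\}$. Since $Q_1\cup Q_2\subseteq N[v]$ and both sets have weight $2-x_v$, they are equal.

Let $N^+[a]$ be a tight clique containing $v$, say with $a\in Q_1$. Then $a\notin Q_2$. If $a\to r_2$, then $r_2$ and $f(r_1)$ lie in the clique $N^+[a]$. As $r_2\to v\to f(r_1)$, this puts $f(r_1)$ in $Q_1\cap Q_2$, which is impossible. So $a$ and $r_2$ are nonadjacent, and the first paragraph applied to them gives $N^+[a]=Q_1$.

Finally, if $a\in Q_i\cap X$, then $N^+[a]$ or $N^-[a]$ is a tight clique containing $a$ and $v$. It equals $Q_i$, so $a$ is first or last in $Q_i$. ■

LEMMA 3.7. *Every vertex of $U\setminus X$ is double.*

*Proof.* Call a vertex of $U\setminus X$ *exceptional* if it is not double. Suppose an exceptional vertex $v$ lies in a tight clique $Q=N^+[r]$. The set $N^-(v)\setminus Q$ is nonempty because $v\notin X$. By (T), none of its vertices is adjacent to $f(r)$, so by (Y) it is a clique. Let $t(v,Q)$ be its first vertex. By Lemma 2.1(a),

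$$t(v,Q)\in X,\quad\text{or}\quad t(v,Q)\text{ has an in-neighbor in } Q \text{ before } v. \tag{4}$$

We obtain a contradiction in three steps.

(i) *The vertex $a$ immediately before $v$ in $Q$ is not in $X$.* Suppose it is. If $a\to b\to v$, then $b$ and $f(r)$ lie in the clique $N^+[a]$, and (T) gives $b\in N^-[f(r)]=Q$, contrary to the choice of $a$. So $v$ is second in $N^+[a]$. By (4), $t=t(v,N^+[a])$ lies in $X$. As $v$ is not double, $t$ is adjacent to $a$, and hence $t\to a$. But then $N^-[v]$ is contained in the clique $N^+[t]$, so $v\in X$, a contradiction.

(ii) *The only tight clique containing $v$ is $Q$, and $t=t(v,Q)$ is neither in $X$ nor adjacent to $r$.* By (i), the first vertex of $Q\setminus X$ is double. So $Q\cap X=\{r,f(r)\}$ by Lemma 3.6, and the circulant of $D[X]$ containing $r$ has $k=1$. If another tight clique $N^+[a]$ contained $v$, then $a$ would be adjacent to $r$, since $v$ is not double. Thus $a=f(r)$ or $f(a)=r$, and both contradict $r\to v\to f(r)$.

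In particular $t\notin X$. By (4), $t$ has an in-neighbor $q\in Q$ before $v$. Since $t\notin Q$, we have $q\neq r$, and (T) shows that $t$ is not adjacent to $r$.

(iii) Now let $v$ be the first exceptional vertex of $Q$, with $t$ and $q$ as in (ii). All vertices of $Q$ strictly between $r$ and $v$ are double. Hence $t$ lies in the other tight clique $Q'=N^+[r']$ of $q$. If $t$ were double, one of its tight cliques would contain $v$, contrary to (ii). So $t$ is exceptional.

By (ii) applied to $t$, the vertex $t'=t(t,Q')$ is not adjacent to $r'$. Neither is $v$, because $r'\to q\to v$ and $Q\cap Q'=\{q\}$. Rule (Y) at $t$, followed by (T), gives $t'\to v$. Since $t'\to t$, the choice of $t$ forces $t'\in Q$. Moreover $t'\neq r$, so $t'$ is double. Its other tight clique contains $t$, and differs from $Q'$ because $t'\notin Q'$. This contradicts (ii) for $t$.

Thus no tight clique contains an exceptional vertex. The closed neighborhood of a nonexceptional vertex is a union of tight cliques, so the nonexceptional vertices form a union of components of $D[U]$. Every component meets $X$ by Lemma 2.1(b). ■

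THEOREM 3.8. *Let $(U,x)$ be a regular pair in an admissible digraph. Each component of $D[U]$ is one of the following:*

(a) *a single vertex of weight 1;*

(b) *a circulant $C(n,k)$ with $k\geqslant2$, on which $x_i=x_{i+k+1}$ for all $i$;*

(c) *a component in which each vertex $v$ lies in exactly two tight cliques, whose intersection is $\{v\}$ and whose union is $N[v]$, and in which each tight clique meets $X$ only in its first and last vertices.*

*Proof.* By Lemmas 3.6 and 3.7, a tight clique with at least three vertices in $X$ is contained in $X$. Hence a circulant of $D[X]$ with $k\geqslant2$ is a component of $D[U]$. Comparing (3) at $i$ and $i+1$ gives $x_i=x_{i+k+1}$.

In any other nontrivial component, all circulants of $D[X]$ have $k=1$. A vertex $v\in X$ then lies in just the tight cliques $N^-[v]$ and $N^+[v]$, and Lemma 3.6 applies to the remaining vertices. ■

We call the components in (b) *circulant components* and those in (c) *line components*. A line component is the digraph of a stable matching problem whose agents are its tight cliques.

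### 3.3. *Rounding*

We now pass from kernels of $D[U]$ to kernels of $D$. The difficulty lies with the vertices outside $U$, about which Theorem 3.8 says nothing.

Let $(U,x)$ be a regular pair and $K$ a kernel of $D[U]$. By Lemmas 3.1 and 3.2, applied in $D[U]$, each vertex of $U\setminus K$ has exactly one in-neighbor and one out-neighbor in $K$. Also, $K$ meets each tight clique exactly once. On a circulant component, therefore, $k+1$ divides $n$ and $K$ is a residue class modulo $k+1$.

A *piece* of $K$ is either of the following:

- the set of vertices after the vertex of $K$ in a tight clique of a line component;
- a single vertex outside $K$ in a circulant component.

LEMMA 3.9. *Let $w\notin U$ have no out-neighbor in $K$. Put $O=N^+(w)\cap U$, and for $a\in K$ put $O_a=O\cap N^+(a)$. The sets $O_a$ partition $O$, and at most two of them are nonempty. If $O_a\neq\varnothing$, then $a\to w$. If two are nonempty, each is contained in a single piece.*

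*Proof.* The partition follows from the uniqueness of in-neighbors in $K$. Let $t\in O_a$, and let $c(t)$ be its out-neighbor in $K$. By (T), $c(t)$ is not adjacent to $w$, and it is not adjacent to $a$. Rule (Y) at $t$ shows that $a$ is adjacent to $w$, so $a\to w$. The same two rules give

$$p\to t,\quad p\to a,\quad p\text{ not adjacent to }c(t)\quad\Longrightarrow\quad p\to w. \tag{5}$$

Suppose $O_a$ and $O_b$ are nonempty and $a\neq b$. Then

$$\text{no vertex of } O_b\text{ is adjacent to } a. \tag{6}$$

Indeed, for $t\in O_b$ we have $a\to w\to t$, so adjacency would make $a$ a second in-neighbor of $t$ in $K$. By (6) and (Y) at $w$, no third set is nonempty. It remains to place $O_a$ in one piece.

Let $a$ lie in a line component, and suppose $O_a$ contains a vertex $t_i$ in each of its tight cliques $Q_i=N^+[r_i]$, $i=1,2$. Then $a$ is last in neither clique, so it is double and $r_1,r_2$ are nonadjacent. As $c(t_i)\notin Q_i$, rule (T) shows that $c(t_i)$ is not adjacent to $r_i$. By (5), $r_1\to w$ and $r_2\to w$. Rules (Y) and (T) now give $O\subseteq Q_1\cup Q_2$, contrary to (6).

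Let $a$ lie in a circulant component, and suppose $a+i,\,a+j\in O_a$ with $1\leqslant i<j\leqslant k$. The vertex $p=a+i-k$ is an in-neighbor of $a$ and of $a+i$. It is adjacent to neither $c(a+i)=a+k+1$ nor $a+j$. By (5), $p\to w$. Since $b$ is not adjacent to $a+j$ either, (Y) at $w$ shows that $b$ is adjacent to $p$. Hence $b=a-k-1$. Then $O_b\subseteq N^-(a)$, again contrary to (6). ■

Call $x\in P(D)$ *generic* if no clique has weight $\frac12$ and $k+1$ divides $n$ for every circulant component $C(n,k)$ of its support. On line components, the rounding below is the median construction of Teo and Sethuraman [21].

LEMMA 3.10. *Let $x\in P(D)$ be generic, with support $U$. Then $D$ has a kernel $K\subseteq U$ that contains every $v$ with $x_v>\frac12$ and whose pieces all have weight less than $\frac12$.*

*Proof.* Put the isolated vertices of $D[U]$ in $K$. From each circulant component take a residue class modulo $k+1$ of largest weight. Every other vertex of that component has weight at most $\frac12$, and hence less than $\frac12$.

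In a line component, let $\alpha_Q(v)$ and $\beta_Q(v)$ be the weights after and before $v$ in a tight clique $Q$. Since $x$ is generic, $Q$ has a unique *median*, a vertex for which both numbers are less than $\frac12$. If $Q,Q'$ are the two tight cliques of $v$, then (3) gives

$$\alpha_Q(v)=\beta_{Q'}(v),\qquad \beta_Q(v)=\alpha_{Q'}(v).$$

So $v$ is the median of both or of neither. Put the medians in $K$. They are independent, since adjacent vertices share a tight clique. Any other vertex $v$ has weight more than $\frac12$ after it in one of its cliques, and the median of that clique is an out-neighbor of $v$.

Thus $K$ is a kernel of $D[U]$ with the stated properties. Suppose $w\notin U$ has no out-neighbor in $K$. By Lemma 3.9, $N^+(w)\cap U$ is contained either in two pieces or in $N^+(a)$ for one $a\in K$, and the latter set has weight $1-x_a$. In both cases $x(N^+[w])<1$, contrary to (1). ■

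LEMMA 3.11. *Suppose no clique has a constant nonintegral weight on $P(D)$. Then the generic points are dense in $P(D)$.*

*Proof.* Let $U$ be the union of the supports of the points of $P(D)$. None of the finitely many hyperplanes $x_v=0$, for $v\in U$, and $x(Q)=\frac12$, for a clique $Q$, contains $P(D)$. The points that avoid them are therefore dense, and they have support $U$.

Let $C(n,k)$ be a circulant component of $D[U]$, and put $g=\gcd(n,k+1)$. By Lemma 3.2, every $y\in P(D)$ gives weight 1 to any $k+1$ consecutive vertices of this component. So $y$ has period $g$ there, and $g$ consecutive vertices form a clique of constant weight $g/(k+1)$. Hence $g=k+1$. ■

We can now prove the existence criterion. Part (d) plays the role of the reduction to extended supports in [1].

THEOREM 3.12. *For an admissible digraph $D$, the following are equivalent:*

(a) *$D$ has a kernel.*

(b) *The affine hull of $P(D)$ contains an integer point.*

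(c) *No clique has a constant nonintegral weight on $P(D)$.*

(d) *For every $x\in P(D)$, some kernel contains all vertices $v$ with $x_v>\frac12$.*

*Proof.* Lemma 3.1 shows that (a) implies (b), and (b) clearly implies (c). Assume (c), and let $x\in P(D)$. By Lemma 3.11 there is a generic $z$ with $z_v>\frac12$ whenever $x_v>\frac12$. Lemma 3.10 applied to $z$ gives (d). Finally, (d) implies (a) because $P(D)$ is nonempty. ■

## 4. THE ALGORITHM

By Theorem 3.12(d), a variable that can be set to 1 never has to be reconsidered. The resulting algorithm does not compute any of the structure used in Section 3.

THE ALGORITHM.

**begin**
  $F:=\varnothing$
  **for each** $v\in V$ **do**
    **if** some $x\in P(D)$ equals 1 on $F\cup\{v\}$ **then** $F:=F\cup\{v\}$
  **if** $F$ is a kernel **then output** $F$ **else output** "no kernel"
**end**

THEOREM 4.1. *For an admissible digraph, the algorithm finds a kernel whenever one exists. It solves $|V|$ linear feasibility problems and runs in polynomial time.*

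*Proof.* Some point of $P(D)$ equals 1 on the final set $F$. If $D$ has a kernel, Theorem 3.12(d) gives a kernel $K\supseteq F$. When a vertex $v\in K$ was examined, the incidence vector of $K$ was a feasible solution, so $v$ was added. Hence $F=K$. Each linear system has $|V|$ variables and $O(|V|)$ constraints with coefficients 0 and 1. ■

Both hypotheses are needed. Part (a) below shows that, unless P = NP, no other orientation of the claw can take the place of $Y$. Hardness for arbitrarily oriented line graphs is known (see [14]), and we include a short proof of (b) in our setting.

THEOREM 4.2. *Deciding whether a kernel exists is NP-complete for each of these classes:*

(a) *oriented graphs with no directed triangle in which every induced claw is $Y$;*

(b) *claw-free oriented graphs.*

*Proof.* (a) We reduce from circuit satisfiability. A 0–1 valuation describes a kernel precisely when each vertex has value 1 if and only if all its out-neighbors have value 0.

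Represent each input by a directed 4-cycle, which has two such valuations. A new vertex with the single out-neighbor $a$ computes $\neg a$, and two such vertices provide two copies. New vertices $w,g$ with arcs $w\to a$, $w\to b$, $g\to w$, $g\to a$ form a gate that computes $g=\neg a\wedge b$. These gadgets simulate any circuit. We insert double negations between consecutive gadgets.

Let $a$ carry the output, again after a double negation. Attach one more gate to $a$ and a new vertex $b$, and add a path $b\to b'\to b''\to g$. Then $g=\neg a\wedge\neg g$, which is solvable exactly when $a=1$. There is no directed triangle, and all degrees are at most three. Each vertex of degree three lies in a triangle or has two in-neighbors and one out-neighbor.

(b) We reduce from 3-coloring a graph $H$. For each vertex $h$, take nine vertices $(h,i,c)$, $i,c\in Z_3$, with arcs from $(h,i,c)$ to $(h,i,c+1)$ and $(h,i-1,c-1)$. A kernel of this gadget that contains $(h,i,c)$ must contain $(h,i-1,c)$, in order to absorb $(h,i,c+1)$. Its kernels are thus the three sets on which $c$ is constant.

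For each edge $hh'$ and color $c$, add a vertex adjacent to the two rows $(h,c,\cdot)$ and $(h',c,\cdot)$. Let $(h,c,c)$ and $(h',c,c)$ be its in-neighbors in these rows, and the other four vertices its out-neighbors. Join added vertices that share a row by arbitrarily directed arcs. The underlying graph is a line graph.

The vector equal to $\frac13$ on the gadgets and 0 elsewhere satisfies (1), with a strict lower inequality at every added vertex. By Lemmas 3.1 and 3.2, no kernel contains an added vertex. The kernels therefore correspond to the proper 3-colorings of $H$. ■

## 5. FORBIDDEN SUBDIGRAPHS

### 5.1. *Kernel-Perfect Digraphs*

THEOREM 5.1. *An oriented graph with no induced $Y$ is kernel-perfect if and only if it has no induced directed odd cycle and no induced $C(7,2)$.*

*Proof.* The excluded digraphs have no kernel, so the condition is necessary. Suppose $D$ satisfies the condition, has no kernel, and has as few vertices as possible. Then $D$ is admissible and has no isolated vertex. By Lemma 2.2, no regular pair in $D$ has a circulant component. We will show that $D$ is the digraph of a stable matching problem, contrary to Theorem 2.3.

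Fix $x\in P(D)$ with support $U$. Unless stated otherwise, tight cliques, $X$, and $f$ refer to $(U,x)$.

*Claim. For each $w\notin U$ there are disjoint tight cliques $Q_1,Q_2$ in line components with $N(w)\cap U=Q_1\cup Q_2$. If $r_i$ and $u_i$ are the first and last vertices of $Q_i$, then $r_i\to w\to u_i$, and $w$ is not adjacent to $f(u_i)$.*

We have $x\in P(D-w)$, and $D-w$ has a kernel. By Lemma 3.11, $x$ is a limit of generic points $z\in P(D-w)$. Passing to a subsequence, we may assume that they have a common support $U'\supseteq U$ and that Lemma 3.10 gives the same kernel $K$ of $D-w$ for all of them. Their tight cliques, and the pieces of $K$, are then also the same.

Since $D$ has no kernel, $w$ has no out-neighbor in $K$. Apply Lemma 3.9 to $(U',z)$. In a line component, the out-neighbors of a vertex of $K$ form two pieces. So in every case $N^+(w)\cap U'$ is covered by two pieces $T_1,T_2$, where $T_i$ consists of the vertices after an in-neighbor $a_i$ of $w$ in a $z$-tight clique $Q_i'$. Taking limits gives

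$$x(T_i)\leqslant\tfrac12,\qquad x(Q_i')=1.$$

But $O=N^+(w)\cap U$ has weight at least 1. Hence $x(T_i)=\frac12$, and $O$ is the disjoint union of $T_1\cap U$ and $T_2\cap U$.

Put $Q_i=Q_i'\cap U$ and $H_i=Q_i\setminus T_i$. Then $Q_i$ is a tight clique in a line component, and $x(H_i)=\frac12$. Each vertex of $H_i$ is $a_i$ or an in-neighbor of $a_i$, so $H_i\cap O=\varnothing$ by (T). A vertex $v\in Q_1\cap Q_2$ would therefore lie in $H_1\cap H_2$. Then $O\subseteq N^+(v)$ and $x(N^+[v])>1$, contrary to (3). So $Q_1$ and $Q_2$ are disjoint.

Next, $f(u_1)\notin O$. Otherwise it would be a vertex of $Q_2\cap X$ other than $r_2$, hence equal to $u_2$, and $Q_2=N^+[u_1]$ would contain $u_1$. By (T), $f(u_1)$ is adjacent neither to $w$ nor to any vertex of $Q_1\setminus\{u_1\}$. Rule (Y) at $u_1$ shows that $w$ is adjacent to all of $Q_1$, and so $H_1\subseteq N^-(w)$. The same argument applies to $Q_2$. As $x(H_1\cup H_2)=1$, the upper bound in (1) leaves $w$ no other in-neighbor in $U$. This proves the claim.

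By the claim, an isolated vertex of $D[U]$ would be isolated in $D$. So all components of $D[U]$ are line components. Assign to each $v\in U$ its two tight cliques, and to each $w\notin U$ the two cliques of the claim. We assert that two vertices are adjacent if and only if they share an assigned clique. Only a pair $w,w'\notin U$ remains to be checked.

If $w$ and $w'$ share a clique with last vertex $u$, they are in-neighbors of $u$ not adjacent to $f(u)$, and so are adjacent by (Y). Conversely, let $w\to w'$. The first vertices $r_1,r_2$ of the cliques of $w$ are nonadjacent, because those cliques are disjoint. By (Y) and (T), we may assume $r_1\to w'$. Then $r_1$ lies in a clique assigned to $w'$ and is not its last vertex. Since $r_1\in X$, it is the first vertex, and that clique is $Q_1$.

Finally, suppose $v\to v'$ were assigned the same two cliques. Then $N[v]=N[v']$, so $N^+[v']\subseteq N^+(v)$ by (T), and a kernel of $D-v$ would be a kernel of $D$. Thus the vertices of $D$ are the edges of a simple graph on the tight cliques, and $D$ is an orientation of its line graph. By (T), the edges at each vertex are linearly ordered. Hence $D$ is the digraph of a stable matching problem, as required. ■

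COROLLARY 5.2. *Let $G$ be a claw-free graph. Every orientation of $G$ without directed triangles is kernel-perfect if and only if $G$ has no induced odd cycle of length at least five and no induced complement of a 7-cycle.*

*Proof.* The underlying graph of $C(7,2)$ is the complement of a 7-cycle, so Theorem 5.1 gives sufficiency. For necessity, orient a forbidden subgraph as a directed cycle or as $C(7,2)$. Direct all other edges that meet it toward it, and orient the remaining edges acyclically. No directed triangle arises. ■

### 5.2. *Integrality*

Suppose $S\subseteq V$ induces a disjoint union of directed cycles. Following Xiao [23], let $B(S)$ be the undirected graph on $S$ whose edges are those of the cycles, together with the pairs $N^+(w)\cap S$ for all $w\notin S$ having exactly two out-neighbors in $S$. The proof below follows the outline of Xiao's argument, with Theorem 3.8 and Lemma 3.9 replacing the line graph structure.

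THEOREM 5.3. *Let $D$ be admissible. Then $P(D')$ is the convex hull of the incidence vectors of the kernels of $D'$, for every induced subdigraph $D'$, if and only if $D$ has no induced $C(7,2)$ and every graph $B(S)$ is bipartite.*

*Proof.* For necessity, note first that $P(C(7,2))$ is nonempty and has no integer point. Given $S$, let $D'$ be induced by $S$ and the vertices with exactly two out-neighbors in $S$. The vector equal to $\frac12$ on $S$ and 0 elsewhere satisfies (2) with equality throughout $D'$, so it lies in $P(D')$. If it is a convex combination of kernels, each kernel used lies in $S$ and meets every closed out-neighborhood exactly once. Such a kernel contains exactly one end of each edge of $B(S)$, so $B(S)$ is bipartite.

The conditions pass to induced subdigraphs. For sufficiency, let $D$ be a smallest digraph satisfying them for which $P(D)$ has a nonintegral extreme point $x$, and let $U$ be its support. There is no induced directed odd cycle, so by Lemma 2.2 there is no circulant component. We first show that $x$ is half-integral.

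Suppose $U=V$. Let $y$ be 1 on isolated vertices, $\frac12$ on the other vertices of $X$, and 0 elsewhere. By Theorem 3.8, $y(N^+[v])=1$ for all $v$. Hence $x\pm\varepsilon(y-x)$ satisfy (2) for small $\varepsilon>0$, and $x=y$.

Suppose instead that $w\notin U$. By Theorem 3.3, the face $x_w=0$ of $P(D)$ is the intersection of the integral polytope $P(D-w)$ with the half-space $x(N^+(w))\geqslant1$. So $x$ is the point where an edge of $P(D-w)$ crosses the hyperplane $x(N^+(w))=1$. The ends of this edge are kernels $K,K'\subseteq U$, where $K$ misses $N^+(w)$ and $K'$ meets it at least twice. By Lemma 3.9, two cliques cover $N^+(w)\cap U$. Hence $K'$ meets it exactly twice, and $x$ is the midpoint of the edge.

By (3), the nonempty set $S=\{v:x_v=\frac12\}$ induces a disjoint union of directed cycles. Let $d$ be $+1$ and $-1$ on the two color classes of $B(S)$, and 0 elsewhere. A closed out-neighborhood of weight 1 meets $S$ in the empty set or in an edge of $B(S)$, so $d$ sums to zero on it. Thus $x\pm\varepsilon d$ satisfy (2) for small $\varepsilon>0$, and $x$ is not extreme. ■

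A graph is *elementary* [9] if its edges can be colored with two colors so that every induced path on three vertices uses both. Line graphs of bipartite graphs are elementary, so the last result contains the theorem of Vande Vate [22] and Rothblum [19].

COROLLARY 5.4. *If $D$ is an orientation of an elementary graph with no directed triangle, then (1) describes the convex hull of its kernels. In particular, a kernel of minimum weight can be found in polynomial time.*

*Proof.* An elementary graph is claw-free, so $D$ is admissible. There is no induced $C(7,2)$, since the colors of its seven arcs $i\to i+2$ would have to alternate.

Give each vertex of $S$ the color of the cycle arc leaving it. Consecutive vertices receive different colors. Suppose $w$ has exactly two out-neighbors $u_1,u_2$ in $S$, and they are not consecutive. Then the edges $wu_1$ and $wu_2$ have different colors. By (T), $w$ is not adjacent to the successor of $u_i$, so $u_i$ has the color opposite to that of $wu_i$. Hence $B(S)$ is bipartite, and Theorem 5.3 applies. ■
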